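# THE STRONG BREGMAN LIPSCHITZ-TYPE CONDITION FOR BILEVEL EQUILIBRIUM PROBLEMS: A NORMAL FORM AND A STRICT HIERARCHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman subgradient extragradient method of Lotfikar, Zamani Eskandani and Kim assumes a strong Lipschitz-type inequality for the upper-level bifunction, written with auxiliary maps into a reflexive space and its dual. We ask which bilevel problems this hypothesis covers. For monotone bifunctions, we show that the inequality forces an exact representation $f(x,y)=\varphi(y)-\varphi(x)+\langle G(x),b(y)-b(x)\rangle$. For Bregman strongly monotone bifunctions that are convex in the second variable, we then characterize the compatible Bregman distances when the feasible set is compact and all spaces are finite-dimensional. We also prove that the auxiliary space affects the solutions themselves. On a box in $\mathbb R^3$ with the Euclidean distance, finite-dimensional, Hilbert and reflexive auxiliary spaces give three different classes of rules for selecting a lower-level solution. The first gap cannot be closed by changing the Bregman distance.

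**2020 Mathematics Subject Classification:** 47J20, 90C33, 46B20, 26B25.

**Keywords:** Bilevel equilibrium problem, Bregman Lipschitz-type condition, difference of convex functions, superreflexive space, prescribed Jacobian.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space and $C\subset X$ is nonempty, closed and convex. A bifunction is a function $f:C\times C\to\mathbb R$ that vanishes on the diagonal. For $S\subset C$, put
$$Sol(S,f)=\{x\in S: f(x,y)\ge0\ \ \forall y\in S\}.$$
Given bifunctions $f$ and $g$, the bilevel equilibrium problem asks for a point of $Sol(Sol(C,g),f)$. Thus $f$ enters the problem only through its *selection rule* $S\mapsto Sol(S,f)$.

These problems go back to Chadli et al. [6], and Moudafi [16] solved them by a proximal method in 2010. Explicit methods commonly use Mastroeni's Lipschitz-type condition [14]:
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2. \tag{1.1}$$
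In 2016, Duc and Muu [7] used a stronger, bilinear condition in Hilbert spaces to make the proximal mapping contractive. Related conditions appear in [3, 11, 17].

In 2023, Lotfikar, Zamani Eskandani and Kim [13] formulated such a condition for the Bregman distance $D_H$ of a Legendre function $H$. For a reflexive space $E$, we say that $f$ satisfies **condition (S) for $(H,E)$** if there are maps $a:C\times C\to E$, $b:C\to E^*$ and a constant $L>0$ such that, for all $x,y,z\in C$,
$$a(x,y)=-a(y,x),\qquad \max\{\|a(x,y)\|^2,\|b(x)-b(y)\|^2\}\le L^2D_H(y,x), \tag{1.2}$$
$$f(x,y)+f(y,z)\ge f(x,z)+\langle a(x,y),b(y)-b(z)\rangle. \tag{1.3}$$
Assumption $(f_2)$ of [13] is the case $E=X^m$. The components of $b$ are written there as gradients, but we allow arbitrary maps. The earlier Hilbert space conditions differ in detail, and our results concern (S).

By [13, Remark 2.10], condition (S) implies the Bregman form of (1.1). A converse should be sought at the level of selection rules, since $f$ may be replaced by any bifunction with the same rule. One may also change the Bregman distance or the auxiliary space. This leads to our question:

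*Which Bregman distances and which selection rules does (S) allow, and does the space $E$ matter?*

We first prove that, for monotone $f$, the inequality (1.3) can be turned into an identity (Theorem 3.1). We use this to characterize the compatible Bregman distances on compact convex sets in finite dimensions (Theorem 3.2). Our main result, Theorem 3.7, gives two strongly monotone bifunctions on a box in $\mathbb R^3$, both convex in the second variable and both satisfying (1.1).

- The first satisfies (S) with $E=\ell_2$. No convex, Bregman strongly monotone bifunction satisfying (S) with finite-dimensional $E$ has the same selection rule, whatever the Legendre function.
- The second satisfies (S) with a reflexive $E$. For the Euclidean distance, no convex monotone bifunction satisfying (S) with superreflexive $E$ has the same selection rule.

The cited papers on equilibrium problems use their Lipschitz-type conditions as sufficient hypotheses, and we know of no earlier normal form or separation of this kind. Approximate symmetry and metric properties of Bregman distances are studied in [1, 12].

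Three of our tools have predecessors. The subdivision in Theorem 3.1 is the idea of the sewing lemma [10]. Lemma 3.3 is a variant for Jacobians of the failure of Lipschitz solvability of $\operatorname{div}W=\omega$, due to Preiss [18] and McMullen [15]. Lemma 3.5 follows the stretching scheme of Burago and Kleiner [5]. That scheme was extended to higher-dimensional targets in [8], and to $\ell_2$-valued maps and sums of Jacobians by Takáč [19]. We carry it out for a superreflexive space paired with its dual.

Section 2 fixes terminology and collects known facts. Section 3 contains the main results. Section 4 applies them to variational inequalities, and Section 5 works out the example of $p$-norms.

## 2. Preliminaries

Let $H$ be a Legendre function on $X$. We always assume $C\subset\operatorname{int}\operatorname{dom}H$, and we write
$$D_H(y,x)=H(y)-H(x)-\langle y-x,\nabla H(x)\rangle,$$
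$$\rho(x,y)^2=D_H(x,y)+D_H(y,x)=\langle x-y,\nabla H(x)-\nabla H(y)\rangle.$$
The Euclidean norm is $|\cdot|$, and $H_0=\frac12|\cdot|^2$. The notation $A\asymp B$ means $c^{-1}B\le A\le cB$ with $c$ independent of the variables.

We call a bifunction $f$

- *convex* if each $f(x,\cdot)$ is convex and lower semicontinuous;
- *monotone* if $f(x,y)+f(y,x)\le0$;
- *strongly monotone* (relative to $H$) if $f(x,y)+f(y,x)\le-\eta\rho(x,y)^2$ for some $\eta>0$;
- *$(H,E)$-admissible* if it is convex, strongly monotone, and satisfies (S) for $(H,E)$.

The paper [13] also assumes weak continuity and a pointwise bound $(f_3)$. We impose neither, so our necessary conditions apply under its hypotheses as well.

Two bifunctions are *equivalent* if their selection rules agree on all nonempty closed convex sets $S\subset C$. Each such $S$ equals $Sol(C,g)$ for
$$g(x,y)=\operatorname{dist}(y,S)-\operatorname{dist}(x,S),$$
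which is convex, monotone and satisfies (1.1) with zero constants. Hence inequivalent bifunctions give different answers to some monotone bilevel problem.

A map into $\mathbb R^N$ is *d.c.* if each coordinate is a difference of two real-valued lower semicontinuous convex functions. A map $b$ is *strictly differentiable* at $x$ if, for some linear $T$, the Lipschitz constant of $b-T$ on $B(x,r)$ tends to $0$ as $r\to0$.

**Lemma 2.1.** ([2, 4]) *A monotone map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ is continuous almost everywhere. A real convex function on an open convex subset of $\mathbb R^n$ is locally Lipschitz. At almost every point it is strictly differentiable and has a second-order Taylor expansion.*

**Lemma 2.2.** ([4, 9]) *A space is superreflexive if and only if it has an equivalent uniformly convex norm. This class is stable under duals, quotients and finite direct sums. If $Z$ is uniformly convex and $L,\tau>0$, there is $\kappa>0$ such that*
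$$\|v\|^2-\|e\|^2-2\langle v-e,e^*\rangle\ge\kappa$$
*whenever $\|v\|,\|e\|\le L$, $\|v-e\|\ge\tau$ and $e^*\in\partial(\frac12\|\cdot\|^2)(e)$. The left side is nonnegative for all $v$.*

**Lemma 2.3.** ([4, Chapters 6 and 7]) *If a ball of a separable Banach space $Y$ has a bi-Lipschitz embedding into a reflexive space $Z$, then $Y$ is isomorphic to a subspace of $Z$.*

Finally, $Q=[0,1]^2$. Rectangles are closed, have sides parallel to the axes, and have positively oriented boundaries. For Lipschitz maps $G:Q\to E$ and $b:Q\to E^*$, the symbol $\oint_{\partial R}\langle G,db\rangle$ denotes the Riemann–Stieltjes integral. For a vector field $V$, the symbol $\oint_{\partial R}V$ denotes its circulation.

## 3. Main results

### 3.1. The normal form

**Theorem 3.1.** *Let $f$ be monotone and satisfy (S) for $(H,E)$, and fix $x_0\in C$. There are a quotient $E_0$ of $E$ and maps $G:C\to E_0$, $b:C\to E_0^*$ such that, with $\varphi=f(x_0,\cdot)$,*
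$$f(x,y)=\varphi(y)-\varphi(x)+\langle G(x),b(y)-b(x)\rangle, \tag{3.1}$$
$$\|G(x)-G(y)\|\le L\rho(x,y),\qquad \|b(x)-b(y)\|\le L\rho(x,y). \tag{3.2}$$
*If $f$ is strongly monotone, then*
$$D_H(x,y)\asymp\rho(x,y)^2\asymp\|G(x)-G(y)\|^2\asymp\|b(x)-b(y)\|^2. \tag{3.3}$$
*Conversely, suppose that $f$ has the form (3.1), with any $\varphi$, and that $\|G(x)-G(y)\|^2+\|b(x)-b(y)\|^2\le cD_H(y,x)$. Then $f$ satisfies (S) for $(H,E_0)$, with equality in (1.3).*

*Proof.* Put
$$\square(x,y;z,w)=f(x,z)-f(y,z)-f(x,w)+f(y,w).$$
Applying (1.3) to $(x,y,z)$ and to $(y,x,w)$, and using the antisymmetry of $a$, we get
$$f(x,z)-f(y,z)\le f(x,y)+\langle a(x,y),b(z)-b(y)\rangle,$$
$$f(y,w)-f(x,w)\le f(y,x)-\langle a(x,y),b(w)-b(x)\rangle.$$
Add these inequalities and use monotonicity and (1.2). Since $z$ and $w$ can be interchanged,
$$\big|\square(x,y;z,w)-\langle a(x,y),b(z)-b(w)\rangle\big|\le L^2\rho(x,y)^2. \tag{3.4}$$

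Let $y_i=x+\frac in(y-x)$. Telescoping the gradients gives
$$\sum_{i<n}\rho(y_i,y_{i+1})^2=\frac1n\rho(x,y)^2.$$
By the Cauchy–Schwarz inequality, $A_n=\sum_{i<n}a(y_i,y_{i+1})$ satisfies $\|A_n\|\le L\rho(x,y)$. Summing (3.4) over the subdivision, we obtain
$$\big|\square(x,y;z,w)-\langle A_n,b(z)-b(w)\rangle\big|\le \frac{L^2}{n}\rho(x,y)^2.$$
A weak cluster point $A(x,y)$ of $(A_n)$ therefore has norm at most $L\rho(x,y)$ and satisfies
$$\square(x,y;z,w)=\langle A(x,y),b(z)-b(w)\rangle\qquad\forall z,w\in C. \tag{3.5}$$

Subtract $b(x_0)$ from $b$. Let $E_1\subset E$ be the annihilator of $b(C)$, and set $E_0=E/E_1$. Then $b$ takes values in $E_0^*$, and (3.5) determines the class of $A(x,y)$ in $E_0$.

Let $G(x)$ be the class of $A(x,x_0)$. Since $\square$ is additive in its first pair of arguments, the class of $A(x,y)$ is $G(x)-G(y)$. This proves (3.2). Formula (3.5) for $\square(x,x_0;y,x)$ is (3.1).

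Every bifunction of the form (3.1) satisfies
$$f(x,y)+f(y,z)-f(x,z)=\langle G(x)-G(y),b(y)-b(z)\rangle. \tag{3.6}$$
This proves the converse. If $f$ is strongly monotone, then $z=x$ gives
$$\eta\rho(x,y)^2\le\langle G(x)-G(y),b(x)-b(y)\rangle.$$
By (3.2), both increments have norm at least $\eta\rho(x,y)/L$. Together with the bound on $b$ in (1.2), this proves (3.3). □

**Theorem 3.2.** *Let $X=\mathbb R^n$ and let $C$ be compact. The following are equivalent.*

(a) *There is an $(H,E)$-admissible bifunction with $\dim E<\infty$.*

(b) *There is a d.c. map $\Phi:C\to\mathbb R^N$, for some $N$, with $D_H(x,y)\asymp|\Phi(x)-\Phi(y)|^2$.*

*In this case $D_H(x,y)=O(|x-y|^2)$ on compact subsets of $\operatorname{int}C$. Moreover, every bifunction as in (a) has a representation (3.1) with $E_0=\mathbb R^N$, in which $b$ is d.c. and $G$ is locally Lipschitz on $\operatorname{int}C$.*

*Proof.* Assume (a), and apply Theorem 3.1. Choose a basis $G(x_1),\dots,G(x_N)$ of the span of $G(C)$, and write $G(x)=\sum_i\Gamma_i(x)G(x_i)$. Define the d.c. map $\Phi$ by
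$$\Phi_i=f(x_i,\cdot)-f(x_0,\cdot).$$
By (3.1), $\Phi_i$ differs from $\langle G(x_i),b(\cdot)\rangle$ by a constant. Hence (3.1) holds with $(\Gamma,\Phi)$ in place of $(G,b)$.

The increments of $\Gamma$ and $\Phi$ are $O(\rho)$, and their scalar product is at least $\eta\rho^2$. Both are therefore comparable with $\rho$, and (b) follows from (3.3). Since $\Phi$ is locally Lipschitz on $\operatorname{int}C$, the additional assertions follow too.

Assume (b), and write $\Phi_i=u_i-v_i$ with $u_i,v_i$ convex and lower semicontinuous. Since $D_H$ is bounded on $C\times C$, we have $|\Phi_i|\le R$ for some $R$. Use (3.1) with $G=b=\Phi$ and $\varphi=R\sum_i(u_i+v_i)$. Up to a constant,
$$f(x,\cdot)=\sum_i(R+\Phi_i(x))u_i+\sum_i(R-\Phi_i(x))v_i,$$
so $f$ is convex. Strong monotonicity and (S) follow from (3.6). □

### 3.2. Two families of planar bifunctions

A *block* is a smooth function $q$ on $\mathbb R^2\times\mathbb R^2$ such that

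- $q(x,x)=0$ for all $x$;
- $q(x,y)=0$ for $|x|\ge3$;
- $\nabla_yq(x,y)=0$ for $|y|\ge3$.

We put $V_q(x)=\nabla_yq(x,x)$, and fix a bound $K_q\ge1$ for $|\nabla_yq|$ and $\|\nabla_y^2q\|$.

**Lemma 3.3.** *For every $L>0$ there are $u,v\in C_c^\infty(\operatorname{int}Q)$ with $|\nabla u|,|\nabla v|\le\frac12$ such that no $L$-Lipschitz field $W:Q\to\mathbb R^2$ satisfies*
$$\oint_{\partial R}W=\oint_{\partial R}u\,dv\quad\text{for all rectangles }R\subset Q. \tag{3.7}$$

*Proof.* By scaling, it suffices to obtain the gradient bound $3$. Let $(s_i,t_i)_{i\ge0}$ repeat the cycle
$$(0,0),\ (1,0),\ (1,1),\ (0,1).$$
We construct functions $u_i,v_i$ and finite families $\mathcal R_i$ of disjoint congruent rectangles on which
$$\nabla u_i=(s_i,0),\qquad\nabla v_i=(0,t_i).$$
Start with $u_0=v_0=0$ and $\mathcal R_0=\{Q\}$. Fix a smooth $1$-periodic function $\phi$ that vanishes near the integers, with $|\phi'|\le1$ and $\phi'=1$ on a closed interval $I_0\subset(0,1)$.

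Let $i$ be even and $I\times J\in\mathcal R_i$, where $I=[\xi,\xi+nh]$ and the integer $n$ is to be chosen. Take a closed interval $J'\subset\operatorname{int}J$ and a smooth cutoff $0\le\chi\le1$, supported in $\operatorname{int}J$ and equal to $1$ on $J'$. On $I\times J$, add to $u_i$ the function
$$(s_{i+1}-s_i)\,h\,\phi\big((x_1-\xi)/h\big)\chi(x_2).$$
Leave $v_i$ unchanged. The new rectangles are $(\xi+h(l+I_0))\times J'$ for $0\le l<n$. Choose $J'$ first and then $n$, in the same way for all members of $\mathcal R_i$, so that
$$h\|\chi'\|_\infty\le1,\qquad 2L\Big(1-\frac{|J'|}{|J|}\Big)+\frac{2Lh}{|J|}\le\frac18. \tag{3.8}$$
For odd $i$, interchange the roles of $(u,s,x_1)$ and $(v,t,x_2)$. All gradients remain bounded by $1+\sqrt2$. Stop after more than $4L$ full cycles, and call the resulting functions $u,v$.

Suppose that $W$ satisfies (3.7). Let $\alpha_i$ and $\beta_i$ be the means of $\partial_1W_2$ and $-\partial_2W_1$ over $\bigcup\mathcal R_i$. Later modifications vanish on the boundaries of the rectangles of $\mathcal R_i$. Green's formula therefore gives
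$$\alpha_i+\beta_i=s_it_i.$$

Let $i$ be even. The mean of $\partial_2W_1$ over $\{x_1\}\times J$ is a $2L/|J|$-Lipschitz function of $x_1$. Replacing $J$ by $J'$ changes this mean by at most $2L(1-|J'|/|J|)$. Hence (3.8) gives $|\beta_{i+1}-\beta_i|\le\frac18$.

For odd $i$, the same argument gives $|\alpha_{i+1}-\alpha_i|\le\frac18$, and so
$$\beta_{i+1}-\beta_i\ge s_i(t_{i+1}-t_i)-\tfrac18.$$
Each full cycle thus increases $\beta_i$ by at least $\frac12$. This contradicts $|\beta_i|\le L$. □

Let $\mathcal B_1$ consist of the blocks $q(x,y)=u(x)(v(y)-v(x))$ obtained from Lemma 3.3 for $L=1,2,\dots$. For these blocks, $V_q=u\nabla v$.

**Lemma 3.4.** *There is an absolute constant $c_0$ with the following property. For every measurable $\omega:Q\to[-1,1]$ and every $\varepsilon>0$, there is an antisymmetric block $q$ with $\|\nabla_x\nabla_yq\|\le c_0$ and*
$$\Big|\oint_{\partial R}V_q-\int_R\omega\Big|\le\varepsilon\quad\text{for all rectangles }R\subset Q.$$

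*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Fix a real function $\vartheta\in C_c^\infty(\mathbb C\setminus\{0\})$ with $\vartheta(1/w)=-\vartheta(w)$ and $\vartheta(w)=\operatorname{Arg}w$ near $1$. Put $k(x,y)=\vartheta(y/x)$, with $k(0,y)=0$.

The function $k$ is antisymmetric, homogeneous of degree zero, and smooth away from $(0,0)$. Its derivatives of order $j\le2$ are thus bounded by $c(|x|+|y|)^{-j}$. Where $y/x$ is near $1$, it is locally $\arg y-\arg x$. Hence $\nabla_x\nabla_yk$ vanishes unless $|x|+|y|\le c|x-y|$.

Define
$$q_0(x,y)=\frac1{2\pi}\int_Q\omega(z)\,k(x-z,y-z)\,dz.$$
The singularity of $\nabla k$ is uniformly integrable in $z$. So $q_0$ is $C^1$, and $|q_0|+|\nabla q_0|$ has an absolute bound.

For $x\ne y$, the integrand of $\nabla_x\nabla_yq_0$ is $O(|x-y|^{-2})$ and is supported on a set of area $O(|x-y|^2)$. Therefore $\nabla_yq_0$ is Lipschitz in $x$, with an absolute constant. Also,
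$$\nabla_yq_0(x,x)=\frac1{2\pi}\int_Q\omega(z)\nabla\arg(x-z)\,dz.$$
By Fubini's theorem and the winding number formula, this field has circulation $\int_R\omega$ around $\partial R$.

Mollify $q_0$ with a radial kernel on $\mathbb R^4$. Then multiply by $\chi(x)\chi(y)$, where $\chi$ is a fixed smooth cutoff equal to $1$ near $Q$ and supported in $\{|x|<3\}$. The result is an antisymmetric block with an absolute bound on its mixed derivative. A sufficiently fine mollification gives the required accuracy. □

**Lemma 3.5.** *There is a countable family $\mathcal B_2$ of antisymmetric blocks with $\|\nabla_x\nabla_yq\|\le c_0$ and the following property. For every superreflexive $E$ and every $L>0$, there are $q\in\mathcal B_2$ and $\varepsilon>0$ such that no $L$-Lipschitz maps $G:Q\to E$, $b:Q\to E^*$ satisfy*
$$\Big|\oint_{\partial R}\langle G,db\rangle-\oint_{\partial R}V_q\Big|\le\varepsilon\quad\text{for all rectangles }R\subset Q. \tag{3.9}$$

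*Proof.* **Step 1: the family.** Take integers $M,k\ge1$ and $N\ge4k$. Put $\ell_i=(MN)^{-i}$ and $r_i=\ell_i/N$. A *segment of level $i$* is a segment $[z,z+\ell_ie_1]$ with $z\in\ell_i\mathbb Z^2\cap[0,1)^2$. Above it lie the *squares of level $i$*,
$$z+jr_ie_1+[0,r_i]^2,\qquad0\le j<N,$$
to which we assign the signs $(-1)^j$.

Almost everywhere on $Q$, let $\omega(x)$ be the sign of the square of highest level below $k$ that contains $x$. Put $\omega(x)=0$ if there is no such square.

Each higher level covers the fraction $1/N$ of a square of level $i<k$. The mean of $\omega$ over that square, multiplied by its sign, is therefore at least $1-2k/N\ge\frac12$.

Apply Lemma 3.4 with $\varepsilon=r_{k-1}^2/8$. Let $\mathcal B_2$ consist of the resulting blocks, one for each triple $(M,N,k)$. If (3.9) holds, then for consecutive squares $R$ and $R+r_ie_1$ above a segment of level $i<k$,
$$\Big|\oint_{\partial(R+r_ie_1)}\langle G,db\rangle-\oint_{\partial R}\langle G,db\rangle\Big|\ge r_i^2-4\varepsilon\ge\frac{r_i^2}2. \tag{3.10}$$

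**Step 2: the parameters.** Give $Z=E\oplus E^*$ an equivalent uniformly convex norm that dominates the norms of both components. After enlarging $L$ by a factor depending only on $E$, we may assume that $w=(G,b)$ is $L$-Lipschitz.

Put $\tau=1/(40L)$ and take $\kappa$ from Lemma 2.2. Choose successively
$$M\ge\frac L\tau,\qquad\delta=\frac{\kappa}{10M},\qquad k>\frac{L^2}\delta,\qquad N\ge\max\Big\{4k,\,1+\frac{8L^2}\delta\Big\}.$$
Suppose that (3.9) holds for the corresponding $q$ and $\varepsilon$. Define the *stretch* of a segment $[x,y]$ to be $\|w(y)-w(x)\|^2/|y-x|^2$. It lies in $[0,L^2]$.

We claim that, for each segment of level $i<k$, some segment of level $i+1$ has stretch larger by at least $\delta$. Since $k\delta>L^2$, this claim gives a contradiction.

**Step 3: proof of the claim.** Suppose that it fails for $[z,z+\ell_ie_1]$. Write $r=r_i$ and
$$e=\frac{w(z+\ell_ie_1)-w(z)}{\ell_i},\qquad\Delta(x)=\frac{w(x+re_1)-w(x)}r.$$
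Let $y$ be one of the $4M$ points of $(r/M)\mathbb Z^2$ on the boundary of $[0,r]^2$. Put $x_j=z+y+jre_1$ for $0\le j\le N-2$.

The segment $[x_j,x_j+re_1]$ consists of $M$ segments of level $i+1$. By convexity of the squared norm,
$$\|\Delta(x_j)\|^2\le\|e\|^2+\delta.$$
Telescoping and the Lipschitz bound give $\|\sum_j\Delta(x_j)-Ne\|\le3L$, and hence
$$\Big\|\sum_j(\Delta(x_j)-e)\Big\|\le4L.$$
For $e^*\in\partial(\frac12\|\cdot\|^2)(e)$, the mean over $j$ of
$$\|\Delta(x_j)\|^2-\|e\|^2-2\langle\Delta(x_j)-e,e^*\rangle$$
is thus at most $\delta+8L^2/(N-1)\le2\delta$. By Lemma 2.2, the proportion of indices with $\|\Delta(x_j)-e\|\ge\tau$ is at most $2\delta/\kappa=1/(5M)$.

There are only $4M$ choices of $y$. So some $j\le N-2$ satisfies $\|\Delta(x_j)-e\|<\tau$ for all of them. Let $R$ be the $j$th square. Since $\Delta$ is $2L/r$-Lipschitz,
$$\|\Delta-e\|\le\tau+L/M\le2\tau\quad\text{on }\partial R.$$
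The map $(G',b')=w(\cdot+re_1)-re$ is therefore within $2\tau r$ of $w$ on $\partial R$.

Adding constants does not change a loop integral. After integration by parts, the left side of (3.10) becomes
$$\Big|\oint_{\partial R}\langle G'-G,db'\rangle-\oint_{\partial R}\langle dG,b'-b\rangle\Big|\le2\,(2\tau r)(4Lr)=\frac25r^2.$$
This contradicts (3.10). □

### 3.3. Separation of selection rules

In this subsection $C=Q\times[1,2]\subset\mathbb R^3$, and $x'=(x_1,x_2)$ for $x\in C$.

Let $\mathcal B$ be a countable family of blocks. We choose disjoint closed discs $\Omega_j=\overline B(c_j,3r_j)\subset\operatorname{int}Q$ and blocks $q_j\in\mathcal B$ as follows. List all pairs $(q,U)$, where $q\in\mathcal B$ and $U\subset Q$ is an open disc with rational centre and radius. If the discs already chosen do not cover $U$, place a new disc in the uncovered part and assign $q$ to it. Writing $K_j=K_{q_j}$, require
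$$K_jr_j\le2^{-j}/10\qquad(j\ge1).$$
The set $\Omega=\operatorname{int}Q\setminus\bigcup_j\Omega_j$ has positive area. For every $q\in\mathcal B$, each neighbourhood of a point of $\Omega$ contains a disc assigned to $q$.

For $x,y\in\mathbb R^2$, put
$$h_j(x,y)=r_j^2\,q_j\Big(\frac{x-c_j}{r_j},\frac{y-c_j}{r_j}\Big),\qquad
\psi_j(y)=\begin{cases}\frac12|y-c_j|^2,&y\in\Omega_j,\\ 3r_j|y-c_j|-\frac92r_j^2,&y\notin\Omega_j.\end{cases}$$
With $\psi=\sum_jK_j\psi_j$, define
$$f_{\mathcal B}(x,y)=\langle x,y-x\rangle+\psi(y')-\psi(x')+\sum_jh_j(x',y'). \tag{3.11}$$

We have $|\nabla\psi_j|\le3r_j$ and $|\nabla_yh_j|\le K_jr_j$, so the series and their $y$-gradients converge uniformly on $C\times C$. Thus $f_{\mathcal B}$ is continuous, and is $C^1$ in $y$.

Each function $K_j\psi_j+h_j(x',\cdot)$ is convex. Indeed, $\nabla_y^2h_j$ vanishes outside $\Omega_j$ and has norm at most $K_j$ inside. Hence $f_{\mathcal B}$ is convex.

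Put $P(x)=\frac12|x|^2+\psi(x')$. Then
$$F(x):=\nabla_yf_{\mathcal B}(x,x)=\nabla P(x)+(V(x'),0), \tag{3.12}$$
where $V(c_j+r_jt)=r_jV_{q_j}(t)$ on $\Omega_j$ and $V=0$ off the discs. In particular, $F_3(x)=x_3\ge1$.

**Lemma 3.6.** *Let $\tilde f$ be a convex bifunction equivalent to $f_{\mathcal B}$. Suppose that $\tilde f$ has the form (3.1), with $G$ and $b$ locally Lipschitz on $\operatorname{int}C$. Then there is $L$ such that, for every $q\in\mathcal B$, there are $L$-Lipschitz maps $G_\nu:Q\to E_0$ and $b_\nu:Q\to E_0^*$, vanishing at $0$, with*
$$\lim_{\nu\to\infty}\ \sup_{R\subset Q}\Big|\oint_{\partial R}\langle G_\nu,db_\nu\rangle-\oint_{\partial R}V_q\Big|=0. \tag{3.13}$$
*If $E_0=\mathbb R^N$ and $b$ is d.c., we can also arrange that $\operatorname{Lip}(b_\nu-T)\to0$ for a linear map $T$ independent of $q$.*

*Proof.* For $x\in\operatorname{int}C$, choose a subgradient $\xi(x)$ of $\tilde f(x,\cdot)$ at $x$.

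Suppose that $\langle F(x),v\rangle<0$, and let $S=[x,x+tv]\subset C$ with $t>0$. Then $x\notin Sol(S,f_{\mathcal B})=Sol(S,\tilde f)$. So $\tilde f(x,\cdot)$ takes a negative value on $S$, which gives $\langle\xi(x),v\rangle<0$. Since $F(x)\ne0$, it follows that
$$\xi(x)=\lambda(x)F(x)\quad\text{with }\lambda(x)>0.$$

By (3.6), we have locally
$$\langle\xi(x)-\xi(y),x-y\rangle\ge-\tilde f(x,y)-\tilde f(y,x)\ge-c|x-y|^2.$$
Lemma 2.1, applied locally to $\xi+c\,\mathrm{Id}$, shows that $\lambda(x)=\xi_3(x)/x_3$ is continuous almost everywhere. Fix a continuity point $\bar x\in\Omega\times(1,2)$. In the d.c. case, choose it so that $b$ is also strictly differentiable there. Put $\bar\lambda=\lambda(\bar x)$.

Near $\bar x$, the level surface of $P$ has the $C^1$ parametrization
$$\iota(x')=\Big(x',\big(2P(\bar x)-|x'|^2-2\psi(x')\big)^{1/2}\Big).$$
Given $q$, take discs assigned to $q$ that converge to $\bar x'$. Write $c$ and $3r$ for the centre and radius of the $\nu$th disc, and set
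$$G_\nu(t)=\frac{G(\iota(c+rt))-G(\iota(c))}{\bar\lambda r},\qquad b_\nu(t)=\frac{b(\iota(c+rt))-b(\iota(c))}r.$$
After discarding finitely many terms, these maps have a common Lipschitz bound independent of $q$. In the d.c. case, $\operatorname{Lip}(b_\nu-T)\to0$, where $T$ is the derivative of $b\circ\iota$ at $\bar x'$.

Let $(t_i)$ be a cyclic partition of $\partial R$, and put $z_i=\iota(c+rt_i)$. The terms involving $\varphi$ cancel around the loop, so
$$\bar\lambda r^2\sum_i\langle G_\nu(t_i),b_\nu(t_{i+1})-b_\nu(t_i)\rangle=\sum_i\tilde f(z_i,z_{i+1})\ge\sum_i\lambda(z_i)\langle F(z_i),z_{i+1}-z_i\rangle.$$
The function $P$ is $C^1$ and is constant on the points $z_i$. Hence $\sum_i|\langle\nabla P(z_i),z_{i+1}-z_i\rangle|$ tends to zero with the mesh. Using (3.12), we obtain
$$\oint_{\partial R}\langle G_\nu,db_\nu\rangle\ge\oint_{\partial R}V_q-4K_q\sup_{\iota(c+rQ)}\Big|\frac{\lambda}{\bar\lambda}-1\Big|.$$
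Reversing the orientation gives the corresponding upper bound. The supremum tends to zero by continuity of $\lambda$ at $\bar x$, which proves (3.13). □

**Theorem 3.7.** *Let $C=[0,1]^2\times[1,2]$. There are continuous bifunctions $f_1,f_2$ on $C$, of class $C^1$ in the second variable, with the following properties.*

(i) *The bifunction $f_1$ is $(H_0,\ell_2)$-admissible. It is not equivalent to any $(H,E)$-admissible bifunction with $\dim E<\infty$, for any Legendre function $H$. Nor is it equivalent to any bifunction*
$$\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle$$
*with $\varphi$ convex and lower semicontinuous and $A$ Lipschitz.*

(ii) *The bifunction $f_2$ is $(H_0,E)$-admissible for some separable reflexive space $E$. It is not equivalent to any convex monotone bifunction satisfying (S) for $(H,E')$, where $E'$ is superreflexive and $D_H(x,y)=O(|x-y|^2)$ on $C$.*

*Proof.* Let $f_1=f_{\mathcal B_1}$ and $f_2=f_{\mathcal B_2}$.

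**Case (i).** Here $h_j(x,y)=u_j(x)(v_j(y)-v_j(x))$, where $u_j,v_j$ are $\frac12$-Lipschitz and supported in $\Omega_j$. So (3.1) holds with
$$G(x)=\big(x,(u_j(x'))_j\big),\qquad b(x)=\big(x,(v_j(x'))_j\big)\in\mathbb R^3\oplus\ell_2.$$
For any two points, at most two indices $j$ contribute. Hence $G$ and $b$ are Lipschitz, and
$$f_1(x,y)+f_1(y,x)\le-|x-y|^2+2\cdot\tfrac14|x-y|^2=-\tfrac12|x-y|^2.$$
Thus $f_1$ is $(H_0,\ell_2)$-admissible.

Suppose that $f_1$ is equivalent to a bifunction of one of the two excluded kinds. That bifunction has the form (3.1) with $E_0=\mathbb R^N$, with $G$ locally Lipschitz and $b$ d.c. For the first kind this is Theorem 3.2. For the second, take $G=A$ and $b=\mathrm{Id}$.

Let $L$ and $T$ be given by Lemma 3.6. Choose $q\in\mathcal B_1$ corresponding to an integer at least $L\|T\|$. By the Arzelà–Ascoli theorem, a subsequence of $T^*G_\nu$ converges uniformly to an $L\|T\|$-Lipschitz field $W$. Since $\operatorname{Lip}(b_\nu-T)\to0$, formula (3.13) gives
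$$\oint_{\partial R}W=\oint_{\partial R}V_q=\oint_{\partial R}u\,dv$$
for every rectangle $R\subset Q$. This contradicts Lemma 3.3.

**Case (ii).** The blocks are antisymmetric, so $f_2(x,y)+f_2(y,x)=-|x-y|^2$. Also, $h_j$ vanishes unless both arguments lie in $\Omega_j$.

Let $E_j$ consist of the functions in the Sobolev space $W^{3,2}(\mathbb R^2)$ that vanish outside $\Omega_j$, with the norm
$$\|u\|_j=\max\{\|\nabla u\|_\infty,\ \varepsilon_j\|u\|_{W^{3,2}}\}.$$
By the Sobolev embedding theorem, this norm is equivalent to the Hilbert norm. So $E_j$ is separable and reflexive.

We have $\|\nabla_x\nabla_yh_j\|\le c_0$, and $h_j$ is smooth with compact support. For small enough $\varepsilon_j>0$, the map $G_j(x)=h_j(x',\cdot)\in E_j$ is therefore $c_0$-Lipschitz. The evaluation map $b_j(x)=\delta_{x'}\in E_j^*$ is $1$-Lipschitz. Both maps vanish when $x'\notin\Omega_j$.

Let $E$ be the $\ell_2$-sum of $\mathbb R^3$ and the spaces $E_j$. It is separable and reflexive. The maps
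$$G(x)=\big(x,(G_j(x))_j\big)\in E,\qquad b(x)=\big(x,(b_j(x))_j\big)\in E^*$$
are Lipschitz, again because at most two indices contribute to an increment. They represent $f_2$ in the form (3.1). Hence $f_2$ is $(H_0,E)$-admissible.

Suppose that $f_2$ is equivalent to a bifunction of the excluded kind. By Theorem 3.1, that bifunction has the form (3.1) with Lipschitz maps into a quotient $E_0$ of $E'$ and into its dual. The space $E_0$ is superreflexive. Take $L$ from Lemma 3.6, and then take $q$ and $\varepsilon$ from Lemma 3.5. For large $\nu$, formula (3.13) gives (3.9), a contradiction. □

**Remark 3.8.** Both examples are continuous on a compact set and Lipschitz in $y$. They therefore also meet the weak continuity assumption and $(f_3)$ of [13], with $C$ placed in $X=\mathbb R^3\oplus_2E$ and $E$ given an equivalent smooth, strictly convex norm.

By (3.6), both examples satisfy (1.1). Thus [13, Remark 2.10] has no converse in $\mathbb R^3$, even up to equivalence and a change of Legendre function. We do not know whether the bound on $D_H$ in (ii) can be dropped.

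## 4. Applications

For variational inequalities, condition (S) leaves only Hilbertian geometry.

**Corollary 4.1.** *Let $A:C\to X^*$, and suppose that*
$$f(x,y)=\varphi(y)-\varphi(x)+\langle y-x,Ax\rangle$$
*is $(H,E)$-admissible. Then there is an inner product norm $\|\cdot\|_0$ on $Y=\operatorname{span}(C-C)$ such that $D_H(x,y)\asymp\|x-y\|_0^2$ on $C$.*

*In particular, suppose that $X$ is smooth and $2$-uniformly convex, that $H=\frac12\|\cdot\|^2$, and that $C$ has an interior point. Then $X$ is isomorphic to a Hilbert space.*

*Proof.* Here $\square(x,y;z,w)=\langle z-w,Ax-Ay\rangle$. For $v\in Y$, put
$$\mathcal N(v)=\sup_{x\ne y}\frac{|\langle v,Ax-Ay\rangle|}{\rho(x,y)}.$$
Formula (3.5) and strong monotonicity give
$$\eta\rho(z,w)\le\mathcal N(z-w)\le L^2\rho(z,w).$$
Every element of $Y$ is a multiple of an element of $C-C$. So $\mathcal N$ is a norm on $Y$, and (3.3) gives $D_H(x,y)\asymp\mathcal N(x-y)^2$.

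The rest is a classical differentiability argument. Each finite-dimensional subspace $Y_0\subset Y$ is parallel to the affine hull of a polytope in $C$. By Lemma 2.1, the restriction of $H$ to that polytope has a second-order expansion at some relative interior point. Its quadratic part is comparable with $\mathcal N^2$ on $Y_0$, with constants independent of $Y_0$. Take the pointwise limit of these quadratic forms along an ultrafilter refining the inclusion order on the subspaces. This gives $\|\cdot\|_0^2$.

In the last case, $2$-uniform convexity gives $D_H(x,y)\ge c\|x-y\|^2$. Also, $D_H$ is bounded on a ball contained in $C$. Hence $\|\cdot\|_0$ is equivalent to $\|\cdot\|$. □

Consequently, for feasible sets with interior, the hypotheses of [13, Corollary 4.2] can hold only in spaces isomorphic to Hilbert spaces. This remains true when weak continuity is dropped.

## 5. An example

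For general bifunctions, the standard $p$-norm kernel behaves in three different ways.

**Example 5.1.** *Let $1<p<\infty$, let $H=\frac1p\|\cdot\|_p^p$, and let $C$ be the closed unit ball of $X$. An $(H,X^m)$-admissible bifunction exists for some $m$*

(a) *in $X=\ell_p^n$ if and only if $p\ge2$;*

(b) *in $X=\ell_p$ if and only if $p=2$;*

(c) *in $X=L_p[0,1]$ for every $p$.*

*Proof.* Put $h(t)=|t|^p/p$ and $\mu(t)=|t|^{p/2}\operatorname{sgn}t$. We use the standard scalar estimates
$$D_h(s,t)\asymp|s-t|^2(|s|+|t|)^{p-2}\asymp|\mu(s)-\mu(t)|^2. \tag{5.1}$$

(a) For $p\ge2$, the function $\mu(t)=t_+^{p/2}-t_-^{p/2}$ is d.c., so Theorem 3.2 applies. For $p<2$, the quantity $D_H(te_1,0)=|t|^p/p$ is not $O(t^2)$, which Theorem 3.2 forbids.

(b) Applied coordinatewise, $\mu$ maps $C$ onto the unit ball of $\ell_2$. Suppose that an admissible bifunction exists, and let $p'=p/(p-1)$. By (3.3) and (5.1), $b\circ\mu^{-1}$ is a bi-Lipschitz embedding of that ball into $(\ell_{p'})^m\cong\ell_{p'}$. By Lemma 2.3, $\ell_{p'}$ contains an isomorphic copy of $\ell_2$, so $p=2$. For $p=2$, take $f(x,y)=\langle x,y-x\rangle$.

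(c) Fix a smooth nondecreasing function $\theta$ that vanishes on $(-\infty,\frac12]$, equals $t$ on $[1,4]$, and is constant on $[8,\infty)$. Define
$$\gamma(t)=\big(2^{jp/2}\theta(\pm2^{-j}t)\big)_{j\in\mathbb Z,\,\pm}\in\ell_2.$$
Then $\|\gamma(t)\|=O(|t|^{p/2})$. Near a point $t\ne0$, only a bounded number of coordinates vary, and they have $2^j\asymp|t|$. We claim that
$$\|\gamma(s)-\gamma(t)\|^2\asymp D_h(s,t). \tag{5.2}$$

By symmetry, assume $t>0$ and $|s|\le t$. For the upper bound, use $\|\gamma'(t)\|=O(t^{p/2-1})$ when $s\ge t/2$, and the bound on $\|\gamma\|$ otherwise. For the lower bound, choose $j$ with $2\le2^{-j}t<4$. Then
$$\theta(2^{-j}t)-\theta(2^{-j}s)\ge2^{-j}\big(t-\max\{s,t/2\}\big)\ge2^{-j}(t-s)/4.$$
Together with (5.1), this proves (5.2).

Since $\theta$ is bounded, the function $t\mapsto\langle\gamma(s),\gamma(t)\rangle$ has first derivative $O(|t|^{p-1})$ and second derivative $O(|t|^{p-2})$ for $t\ne0$, uniformly in $s$. It is therefore $C^1$ on $\mathbb R$. Moreover, there is $K$, independent of $s$, such that adding $Kh(t)$ makes it convex.

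Put $\Phi(x)=\gamma\circ x\in L_2([0,1];\ell_2)$ and
$$f(x,y)=K\big(H(y)-H(x)\big)+\langle\Phi(x),\Phi(y)-\Phi(x)\rangle.$$
This bifunction is convex. Integrating (5.2) gives $\|\Phi(x)-\Phi(y)\|^2\asymp D_H(x,y)$. By (3.6), $f$ is admissible with the separable Hilbert space $L_2([0,1];\ell_2)$ as auxiliary space.

Finally, send an orthonormal basis of this space to the Rademacher functions, once in $L_p$ and once in $L_{p'}$. Both linear maps are bounded by Khintchine's inequality, and together they preserve the pairing. Hence $f$ is $(H,L_p)$-admissible. □

## References

[1] S. Acharyya, A. Banerjee and D. Boley, *Bregman divergences and triangle inequality*, Proc. SIAM Int. Conf. Data Mining (2013), 476–484.

[2] G. Alberti and L. Ambrosio, *A geometrical approach to monotone functions in $\mathbb R^n$*, Math. Z., **230** (1999), 259–316.

[3] P.N. Anh and H.A. Le Thi, *New subgradient extragradient methods for solving monotone bilevel equilibrium problems*, Optimization, **68** (2019), 2099–2124.

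[4] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., Providence, 2000.

[5] D. Burago and B. Kleiner, *Separated nets in Euclidean space and Jacobians of biLipschitz maps*, Geom. Funct. Anal., **8** (1998), 273–282.

[6] O. Chadli, Z. Chbani and H. Riahi, *Equilibrium problems with generalized monotone bifunctions and applications to variational inequalities*, J. Optim. Theory Appl., **105** (2000), 299–323.

[7] P.M. Duc and L.D. Muu, *A splitting algorithm for a class of bilevel equilibrium problems involving nonexpansive mappings*, Optimization, **65** (2016), 1855–1866.

[8] M. Dymond, V. Kaluža and E. Kopecká, *Mapping $n$ grid points onto a square forces an arbitrarily large Lipschitz constant*, Geom. Funct. Anal., **28** (2018), 589–644.

[9] P. Enflo, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math., **13** (1972), 281–288.

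[10] D. Feyel and A. de La Pradelle, *Curvilinear integrals along enriched paths*, Electron. J. Probab., **11** (2006), 860–892.

[11] T.N. Hai and L.Q. Thuy, *Contraction-mapping algorithm for the equilibrium problem over the fixed point set of a nonexpansive semigroup*, Math. Model. Anal., **24** (2019), 43–61.

[12] S. Kindermann, *A note on the approximate symmetry of Bregman distances*, arXiv:1808.06790.

[13] R. Lotfikar, G. Zamani Eskandani and J.K. Kim, *The subgradient extragradient method for solving monotone bilevel equilibrium problems using Bregman distance*, Nonlinear Funct. Anal. Appl., **28**(2) (2023), 337–363.

[14] G. Mastroeni, *On auxiliary principle for equilibrium problems*, in: Equilibrium Problems and Variational Models, Kluwer, 2003, 289–298.

[15] C.T. McMullen, *Lipschitz maps and nets in Euclidean space*, Geom. Funct. Anal., **8** (1998), 304–314.

[16] A. Moudafi, *Proximal methods for a class of bilevel monotone equilibrium problems*, J. Global Optim., **47** (2010), 287–292.

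[17] L.D. Muu and X.T. Le, *On fixed point approach to equilibrium problem*, arXiv:2104.13283.

[18] D. Preiss, *Additional regularity for Lipschitz solutions of PDE*, J. Reine Angew. Math., **485** (1997), 197–207.

[19] J. Takáč, *Failure of Lang's flat chain conjecture and non-regularity of the prescribed Jacobian equation*, arXiv:2506.13718.
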